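# Contrastive Learning Suffices for Low-Rank CMDPs without a Next-State Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contrastive representation learning in low-rank Constrained Markov Decision Processes (CMDPs) when the learner has a class containing the true state–action features but no model of the next-state factor. The contrastive critic is then misspecified, and provable methods have relied instead on a min–max game against discriminators. We show that this game is unnecessary. Suppose the spectral contrastive loss is minimized until one more target unit gains at most $\kappa$. Then the encoder predicts the Bellman backup of every target function with *relative* squared error $O(\kappa)$, up to a statistical term, and $O(d/\kappa)$ units suffice at rank $d$. With $n$ samples, $\kappa\asymp n^{-1/2}$ recovers the uniform guarantee of the min–max learner, answering a question of Liu et al. Exploration needs much less. With $A$ actions, the fixed tolerance $\kappa\asymp 1/A$ yields $\widetilde O(\sqrt K)$ regret and constraint violation over $K$ deployment rounds. This tolerance is sharp up to a constant factor, and no fixed width can replace the stopping rule.

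## 1 Introduction

Safe reinforcement learning asks an agent to collect reward while meeting a requirement such as a risk limit or a resource budget. Its usual model is the CMDP. Efficient algorithms are known when the state space is small [2] or linear features are given [3, 4].

With raw observations, the features must be learned. The low-rank model [5] factors the transition kernel into unknown state–action features $\phi^\star$ and an unknown next-state factor $\mu^\star$. Model-based methods assume classes containing both. The analyses of contrastive learning in general low-rank MDPs that we know of are of this kind [10–12], since their critic must represent the transition density or a density ratio. Model-free methods need a class only for $\phi^\star$, but they train the encoder against an adversarial discriminator [7–9].

Liu et al. [1] brought the model-free approach to CMDPs, with a $\widetilde O(K^{3/4})$ bound. Their experiments replace the adversary by contrastive next-state prediction, which their theorem does not cover. They ask whether a scalable learner can be certified against the min–max guarantee, and whether the rate can be improved. The obstacle is that, without $\mu^\star$, even the best contrastive critic can be far from the true dynamics.

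In this work, we answer both questions with the spectral contrastive loss.

- **A certificate under misspecification (Theorem 1).** One joint minimization over encoder and targets controls all Bellman backups of the target class. Nothing relates that class to $\mu^\star$.
- **Exploration at constant accuracy (Theorem 2).** Add this loss to the value-fitting loss and use an elliptical bonus. The result has $\widetilde O(\sqrt K)$ regret and violation, with a width and a tolerance that do not depend on $K$.
- **Sharpness (Theorems 3 and 4).** A tolerance larger by a constant factor permits linear regret for exponentially many rounds. At any fixed width, even exact minimization with infinite data can discard the action entirely.

**Table 1.** Guarantees with unknown features, up to logarithms. Here $H$ is the horizon, $\gamma$ the Slater gap and $L=\log|\Phi|$. Entries in $\varepsilon$ are sample complexities. Entries in $K$ bound regret and violation without charging auxiliary roll-ins.

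| Paper | Learner | Class for $\mu^\star$ | Constraint | Guarantee |
|---|---|---|---|---|
| [10–12] | contrastive | needed | no | polynomial in $1/\varepsilon$ |
| Zhou et al. [14] | likelihood | needed | yes | $\sqrt K$ (discounted) |
| Mhammedi et al. [9] | min–max | not needed | no | $H^6d^{13}A^2(d+L)/\varepsilon^2$ |
| Liu et al. [1] | min–max | not needed | yes | $H^3d^2A^{3/2}L^{1/4}K^{3/4}/\gamma$ |
| **This work** | contrastive | not needed | no | $H^5d^3A^3(d+L)/\varepsilon^2$ |
| **This work** | contrastive | not needed | yes | $H^3d^{3/2}A^{3/2}\sqrt{(d+L)K}/\gamma$ |

## 2 Problem Formulation

### 2.1 CMDP Preliminaries

An episodic CMDP has a state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a horizon $H$, an initial state $s_1$ and kernels $P_h$. Its reward and utility functions $r_h,g_h$ take values in $[0,1]$ and are observed at visited pairs. Let $V_r^\pi$ and $V_g^\pi$ be their expected totals under a policy $\pi$. Given $b\in[0,H]$, let $\pi^\star$ maximize $V_r^\pi$ subject to $V_g^\pi\ge b$. For deployed policies $\pi^1,\dots,\pi^K$, define
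$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_r^{\pi^\star}-V_r^{\pi^k}\big),\qquad \mathrm{Violation}(K)=\Big(\sum_{k=1}^K\big(b-V_g^{\pi^k}\big)\Big)_+ .$$

**Access model.** We use the accounting of [1]. A round consists of one deployed trajectory and some auxiliary trajectories from $s_1$, which are not charged. We use $H$ auxiliary trajectories per round, where [1] uses $2H$.

**Notation.** Write $z=(s,a)$, $P_hf(z)=\mathbb E[f(s_{h+1})\mid z]$ and $[x]_0^t=\min\{t,\max\{0,x\}\}$. The law of $s_h$ under $\pi$ is $d_h^\pi$. For a law $\rho$, write $\|f\|_\rho^2=\mathbb E_\rho f^2$ and $\mathrm{err}_\rho(f)=\mathbb E_\rho[1\wedge f^2]$. If $z\sim\rho$, the next state has law $\rho P_h$. The letter $C$ denotes absolute constants that may change between lines.

### 2.2 Low-Rank MDP and Representation Learning

**Definition 1 (Low-rank CMDP [1, 5]).** There are maps $\phi_h^\star:\mathcal S\times\mathcal A\to\mathbb R^d$ and $\mathbb R^d$-valued measures $\mu_h^\star$ with $P_h(\cdot\mid z)=\langle\phi_h^\star(z),\mu_h^\star(\cdot)\rangle$. They satisfy $\|\int f\,d\mu_h^\star\|\le\sqrt d$ for all $f:\mathcal S\to[0,1]$. Both $r_h$ and $g_h$ are linear in $\phi_h^\star$, with coefficient vectors of norm at most $\sqrt d$.

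**Assumption 1 (Realizable features).** The learner has a finite class $\Phi$ of maps into the unit ball of $\mathbb R^d$ that contains every $\phi_h^\star$.

We assume no class for $\mu^\star$, no reachability and no bound on density ratios.

## 3 Contrastive Representation Learning for Low-Rank CMDPs

### 3.1 The Objective

Fix a step and transitions $(z_i,s_i')_{i\le n}$. Let $\mathcal V$ be a class of functions $\mathcal S\to[-1,1]$, called *target units*. A *tower* of width $m\ge0$ is a vector $\psi=(v_1,\dots,v_m)\in\mathcal V^m$. For an encoder $\phi\in\Phi$, put
$$\Sigma_\phi=\frac1n\sum_i\phi(z_i)\phi(z_i)^\top+\nu I,\qquad S_\psi=\frac1n\sum_i\psi(s_i')\psi(s_i')^\top+\lambda I,$$
and define
$$\mathrm{Con}(\phi,\psi)=\min_{W\in\mathbb R^{m\times d}}\Big\{-\frac2n\sum_i\psi(s_i')^\top W\phi(z_i)+\mathrm{tr}\big(W^\top S_\psi W\Sigma_\phi\big)\Big\}.$$
When $\lambda=\nu=0$, the trace equals $n^{-2}\sum_{i,j}(\psi(s_j')^\top W\phi(z_i))^2$. Thus $\mathrm{Con}$ is the spectral contrastive loss [16] with ridge regularization. It lies in $[-d,0]$ (Appendix B.1).

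For labels $u\in\mathbb R^n$, let
$$\mathrm{Fit}_\phi(u)=\min_w\Big\{\frac1n\sum_i\big(u_i-\langle\phi(z_i),w\rangle\big)^2+\nu\|w\|^2\Big\}.$$
Given value labels $y$, the training objective is
$$\mathcal L(\phi,\psi)=\lambda^{-1}\mathrm{Fit}_\phi(y)+\mathrm{Con}(\phi,\psi).$$
Taking $y=0$ gives pure contrastive learning. We write $w_u$ for the minimizer in $\mathrm{Fit}_{\hat\phi}(u)$, where $\hat\phi$ is the learned encoder. A unit $v$ has labels $v(s_i')$.

**Definition 2 (Stable pair).** Let $\kappa\in(0,1]$. A pair $(\hat\phi,\psi)$ is *$\kappa$-stable* if $\psi$ has width at most $3d/\kappa$ and
$$\mathcal L(\hat\phi,\psi)\le\mathcal L\big(\phi,(\psi,v)\big)+\kappa\qquad\text{for all }\phi\in\Phi,\ v\in\mathcal V .$$

**Computation.** Either of two procedures gives a stable pair.

1. *One minimization.* Minimize $\mathcal L(\phi,\psi)+\kappa m/2$ over encoders and towers of every width $m$, to within $\kappa/2$. Comparison with $(\phi,(\psi,v))$ gives the inequality in Definition 2. Comparison with $\hat\phi$ and the empty tower gives $m\le 2d/\kappa+1$.
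2. *Growing the tower.* Start with the empty tower and an encoder minimizing $\mathrm{Fit}_\phi(y)$. Find, to within $\kappa/2$, the best choice of an encoder and one additional unit. Accept it if $\mathcal L$ falls by at least $\kappa/2$, and otherwise stop. The total decrease is at most $d$, so at most $2d/\kappa$ units are added.

### 3.2 Algorithm Overview

We build the target units from $\Phi$ alone, in either of two ways:
$$\mathcal V^{\rm pool}=\Big\{s\mapsto\Big[\max_a\big(\langle\phi(s,a),w\rangle+\langle\phi'(s,a),w'\rangle\big)\Big]_0^1:\ \phi,\phi'\in\Phi,\ \|w\|,\|w'\|\le3\sqrt{dK}\Big\},$$
$$\mathcal V^{\rm lin}=\Big\{s\mapsto \tfrac1A\textstyle\sum_a\langle\phi(s,a),w\rangle:\ \phi\in\Phi,\ \|w\|\le1\Big\}.$$
Pooled units give the better bound. Linear units are easier to optimize. The table lists the tolerance $\kappa$, a bonus scale $\Gamma$, and the factor $\Xi$ appearing in the regret bound.

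| Units | $\kappa$ | $\Gamma$ | $\Xi$ |
|---|---|---|---|
| pooled | $c_0/A$ | $1$ | $d^{3/2}A^{3/2}$ |
| linear | $c_0/A^3$ | $A\sqrt d$ | $d^2A^{9/2}$ |

For absolute constants $c_0,C_0,C_1$, confidence $\delta$ and the Slater gap $\gamma$ of Assumption 2, set
$$\iota=C_1\Big(d\log(2dAK)+\log\frac{H|\Phi|}{\delta}\Big),\qquad \lambda_k=\frac{2C_0d\iota}{\kappa^2k},\qquad\beta_k=3\Gamma\sqrt{\lambda_k},$$
and $\xi=2H/\gamma$, $\eta=\xi/(H\sqrt K)$.

**Algorithm 1 (Contrastive Representation Learning for CMDPs, `CRLC`).** Let $\pi^0$ be uniform and $Y_1=0$. In round $k=1,\dots,K$:

1. **Exploration.** For each $h$, draw $J\ge0$ with $\Pr(J=j)=2^{-j-1}$. In a new trajectory, follow $\pi^{k-1}$ before step $\max\{1,h-J\}$, and act uniformly from that step through step $h$. Add the step-$h$ transition, reward and utility to the buffer $\mathcal D_h$.
2. **Representation and policy update.** Put $\bar r_h=(r_h+Y_kg_h)/(H(1+\xi))$ and $V_{H+1}=0$. For $h=H,\dots,1$, label $\mathcal D_h$ by $y=\bar r_h(z)+V_{h+1}(s')$. Find a $\kappa$-stable pair $(\hat\phi_h,\psi_h)$ with $\lambda=\lambda_k$ and $\nu=1/k$. Set
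$$B_h(z)=\beta_k\|\hat\phi_h(z)\|_{\Sigma_{\hat\phi_h}^{-1}},\qquad Q_h=\big[\langle\hat\phi_h,w_y\rangle+B_h\big]_0^1,\qquad V_h(s)=\max_aQ_h(s,a).$$
Let $\pi^k$ be greedy for $Q$, breaking ties uniformly.
3. **Dual update.** Deploy $\pi^k$, observe its total utility $G_k$, and set $Y_{k+1}=[Y_k+\eta(b-G_k)]_0^\xi$.

## 4 Main Results

The first theorem concerns one step, so we drop $h$. Given the past, let $z_i$ have law $\rho_i$ and let $s_i'\sim P(\cdot\mid z_i)$. Put $\rho=\frac1n\sum_i\rho_i$. Let $\mathcal V$ be any class of target units. Let $\mathcal Y$ be a class of labels $y(z,s')\in[0,2]$ whose conditional means are $\bar y=\langle\phi^\star,\theta_y\rangle$ with $\|\theta_y\|\le2\sqrt d$. Write $\mathcal N(\cdot)$ for the sup-norm covering number at scale $1/n$.

**Theorem 1 (Contrastive certificate).** *There are absolute constants $C_0\ge4$ and $C$ with the following property. Suppose Assumption 1 holds, $\nu\ge1/n$, and*
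$$\iota\ge d\log(2dn)+\log\frac{|\Phi|\,\mathcal N(\mathcal V)}{\delta},\qquad\log\mathcal N(\mathcal Y)\le d\iota,\qquad\lambda\ge\frac{C_0d}{\kappa^2}\Big(\frac\iota n+d\nu\Big).$$
*Then, with probability at least $1-\delta$, for every $y\in\mathcal Y$, every $\kappa$-stable pair for $y$, and every $v\in\mathcal V$,*
$$\mathrm{err}_\rho\big(Pv-\langle\hat\phi,w_v\rangle\big)\le C\kappa\big(\|v\|_{\rho P}^2+\lambda\big),\tag{1}$$
$$\mathrm{err}_\rho\big(\bar y-\langle\hat\phi,w_y\rangle\big)\le C\kappa\lambda,\tag{2}$$
$$\|w_v\|^2_{\Sigma_{\hat\phi}}\le2\|v\|_{\rho P}^2+\lambda.\tag{3}$$
*If $\nu\ge\iota/n$, then (1) and (2) hold with $\|\cdot\|_\rho^2$ in place of $\mathrm{err}_\rho$.*

For $n\ge d^2\iota$, take $y=0$, $\nu=\iota/n$, $\kappa=d\sqrt{\iota/n}$ and $\lambda=2C_0$. This gives the following.

**Corollary 1 (The min–max guarantee).** *Pure contrastive learning, with width at most $3\sqrt{n/\iota}$, satisfies with probability at least $1-\delta$*
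$$\sup_{v\in\mathcal V}\big\|Pv-\langle\hat\phi,w_v\rangle\big\|_\rho^2\le Cd\sqrt{\iota/n}.$$

This has the form and the $n^{-1/2}$ rate of the guarantee that [1] takes from [8]. Our algorithm uses (1) directly, which lets the width stay bounded.

**Assumption 2 (Slater's condition).** Some policy has $V_g^\pi\ge b+\gamma$, for a known $\gamma>0$.

**Theorem 2 (Regret and violation).** *Under Assumptions 1 and 2, with probability at least $1-\delta$ and whichever stable pairs are chosen, `CRLC` satisfies*
$$\mathrm{Regret}(K)\le\frac{CH^3\,\Xi}{\gamma}\sqrt{\iota K\log(2K)},\qquad\mathrm{Violation}(K)\le CH^2\,\Xi\sqrt{\iota K\log(2K)}.$$
*Its towers have width $O(dA)$ with pooled units and $O(dA^3)$ with linear units. With linear units, it can be implemented with $|\Phi|^2\,\mathrm{poly}(d,A,H,K)$ arithmetic operations and feature evaluations.*

**Corollary 2 (Sample complexity).** *In an unconstrained low-rank MDP, `CRLC` with pooled units and $\xi=0$ finds an $\varepsilon$-optimal mixture policy from $\widetilde O\big(H^5d^3A^3(d+\log|\Phi|)/\varepsilon^2\big)$ trajectories in total.*

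The exponents of $K$ and $\varepsilon$ are optimal, since choosing between two Bernoulli arms already takes order $\varepsilon^{-2}$ samples. The tolerance $c_0/A$ is also optimal up to its constant.

**Theorem 3 (The tolerance is sharp).** *Let $A\ge64$, $64/A\le\kappa\le1$, $K\le2^H$ and $\delta\le1/4$. There are a rank-two CMDP, a realizable class with $|\Phi|=2$, and a rule for choosing $\kappa$-stable pairs with the following property. With pooled units, tolerance $\kappa$ and any bonus coefficients, `CRLC` has $\mathrm{Regret}(K)\ge K/2$ with probability at least $1/2$.*

Finally, global optimality at a prescribed width cannot replace stability.

**Theorem 4 (No fixed width is certifiable).** *For every $m$, there are a rank-four kernel, a realizable class with $|\Phi|=2$, a class $\mathcal V$ of $m+1$ units and a law $\rho$ with the following property. For $\lambda=0$ and any $\nu\in(0,1)$, every minimizer of the population loss $\mathrm{Con}$ over $\Phi\times\mathcal V^m$ has an encoder that ignores the action, and*
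$$\max_{v\in\mathcal V}\min_w\big\|Pv-\langle\hat\phi,w\rangle\big\|_\rho^2\ge\tfrac14 .$$

### 4.1 Proof Sketch

**Step 1: Stability gives relative accuracy.** Split $v$ into the part explained by the tower and a remainder. If $\hat\phi$ predicted the first part badly, switching to $\phi^\star$ would lower the loss. If the remainder were predictable, adding $v$ would lower the loss. The loss normalizes its targets, so both gains are measured relative to $\|v\|^2+\lambda$ (Appendix B).

**Step 2: Relative accuracy gives approximate optimism.** Consider the amount by which $V_{h+1}$ falls below the optimal value. By induction, this deficit is dominated by a target unit of small norm. The bonus pays for the predicted backup of that unit. The unpredicted part is smaller by a factor $O(\kappa)$ in squared norm, and maximizing over actions costs a factor $A$. Hence deficits do not accumulate when $A\kappa$ is small (Appendix C).

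**Step 3: Regret and violation.** A potential argument in the true features bounds the bonuses (Appendix D). The dual update converts the resulting Lagrangian bound into Theorem 2 (Appendix E).

## 5 Limitations

(i) We analyze the spectral loss with both encoder and targets trained. The results do not cover InfoNCE or the moving-average target updates used in [1]. For neural classes, reaching a stable pair is an optimization assumption. (ii) Auxiliary trajectories are not charged. If all $N$ trajectories are charged, running about $N^{2/3}$ rounds and then playing the mixture of deployed policies gives only $\widetilde O(N^{2/3})$. (iii) We do not claim that the powers of $d$, $H$ and $A$ in Theorem 2 are optimal. (iv) We assume finitely many actions and exact realizability of $\phi^\star$, and we report no experiments.

## 6 Conclusion

A contrastive critic need not represent the dynamics to support efficient exploration in low-rank CMDPs. Once an additional target unit stops helping, the encoder has small relative error on the backup of every target. A tolerance of order $1/A$ then gives $\widetilde O(\sqrt K)$ regret and violation. Whether bounded-width contrastive learning attains this rate with every trajectory charged remains open.

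---

# Supplementary Materials

## A Related Work

**Representation learning in low-rank MDPs.** With a class for both factors, likelihood methods [5, 6] now attain near-optimal sample complexity [15]. With a class for $\phi^\star$ alone, global optimism is statistically efficient but optimizes over all steps jointly [23]. The min–max learners [7–9] avoid that optimization, and [9] already achieves an $\varepsilon^{-2}$ rate. Corollary 2 improves its power of $d$ and costs an extra factor $A$.

Action-averaged linear targets and their eigenvector implementation come from [7], which assumes reachability. Golowich et al. [22] obtain polynomial time without reachability in sparse linear MDPs. Our bonus is that of [24], and Appendix D uses the one-step-back argument of [5, 6].

**Contrastive learning.** The guarantees in [10–12] assume a realizable critic. HOMER [13] needs only a decoder class, because in block MDPs the optimal critic depends only on latent states. This reduction is unavailable in general low-rank MDPs.

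Our loss is from [16]. After $W$ is minimized out, it is a regularized canonical correlation objective, as in [17]. Sharing an encoder between value and contrastive losses follows [18], and [19] emphasizes the role of the function class in contrastive learning.

The stopping rule is an energy-increment argument, as in weak regularity [20]. Its closest relative is [21], which derives multicalibration from loss minimization at all but a few network sizes. To our knowledge, the relative certificate (1), its use for exploration and the threshold of order $1/A$ are new.

**Constrained MDPs.** The dual analysis is standard [2–4]. Zhou et al. [14] obtain a $\sqrt K$ rate with uncharged probing by using a likelihood oracle and a class for $\mu^\star$. Our setting and questions come from [1], but our proofs use none of its results.

## B Proof of the Contrastive Certificate

### B.1 Closed Forms

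Give $\mathbb R^n$ the inner product $\langle u,u'\rangle_n=\frac1n\sum_iu_iu_i'$, and write $(u\otimes u)x=\langle u,x\rangle_nu$. Define $F_\phi w=(\langle\phi(z_i),w\rangle)_i$ and $\Psi c=(\langle\psi(s_i'),c\rangle)_i$. The operators
$$R_\phi=F_\phi\Sigma_\phi^{-1}F_\phi^*,\qquad T_\psi=\Psi S_\psi^{-1}\Psi^*=I-\lambda(\Psi\Psi^*+\lambda I)^{-1}$$
lie between $0$ and $I$, and $R_\phi$ has rank at most $d$.

The minimizers in $\mathrm{Fit}$ and $\mathrm{Con}$ are $\Sigma_\phi^{-1}F_\phi^*u$ and $S_\psi^{-1}\Psi^*F_\phi\Sigma_\phi^{-1}$. Substitution gives
$$\mathrm{Fit}_\phi(u)=\|u\|_n^2-\langle u,R_\phi u\rangle_n,\qquad\mathrm{Con}(\phi,\psi)=-\mathrm{tr}(R_\phi T_\psi)\in[-d,0],\tag{4}$$
and
$$\|w_u\|_{\Sigma_{\hat\phi}}^2=\langle u,R_{\hat\phi}u\rangle_n\le\|u\|_n^2.\tag{5}$$

Adding a unit $v$ adds $v\otimes v$ to $\Psi\Psi^*$. With $v^\perp=(I-T_\psi)v$, the Sherman–Morrison formula gives
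$$\mathcal L(\phi,\psi)-\mathcal L\big(\phi,(\psi,v)\big)=\frac{\langle v^\perp,R_\phi v^\perp\rangle_n}{\lambda+\langle v,v^\perp\rangle_n}.\tag{6}$$

### B.2 The Deterministic Argument

We attach to each label vector $u$ a coefficient $\theta_u\in\mathbb R^d$ representing its conditional mean. For $v\in\mathcal V$, this is $\theta_v=\int v\,d\mu^\star$, which has norm at most $2\sqrt d$. Linear combinations act on the pairs $(u,\theta_u)$.

Write $\zeta_u=u-F_{\phi^\star}\theta_u$ for the noise and $\varphi=(\hat\phi,\phi^\star)$ for the concatenated features. Define
$$X(u)=\|F_{\phi^\star}\theta_u-F_{\hat\phi}w_u\|_n^2+\nu\|w_u\|^2,\qquad\Omega(u)=\|F_\varphi^*\zeta_u\|^2_{\Sigma_\varphi^{-1}}+\nu\|\theta_u\|^2 .$$
The first is the prediction error and the second measures statistical error. Both are positive semidefinite quadratic forms in $(u,\theta_u)$.

**Lemma 1.** *Every label satisfies $\mathrm{Fit}_{\hat\phi}(u)-\mathrm{Fit}_{\phi^\star}(u)\ge\frac12X(u)-2\Omega(u)$.*

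*Proof.* Put $c=(-w_u,\theta_u)$, so that $\|c\|_{\Sigma_\varphi}^2=X(u)+\nu\|\theta_u\|^2$. We have
$$\mathrm{Fit}_{\hat\phi}(u)=\|\zeta_u\|_n^2+2\langle F_\varphi^*\zeta_u,c\rangle+X(u),\qquad\mathrm{Fit}_{\phi^\star}(u)\le\|\zeta_u\|_n^2+\nu\|\theta_u\|^2 .$$
Subtract, and use $2|\langle F_\varphi^*\zeta_u,c\rangle|\le2\|F_\varphi^*\zeta_u\|_{\Sigma_\varphi^{-1}}^2+\frac12\|c\|_{\Sigma_\varphi}^2$. ∎

**Lemma 2.** *Let $(\hat\phi,\psi)$ be $\kappa$-stable and let $v\in\mathcal V$. Suppose $\Omega(y)+\sum_{j\le m}\Omega(v_j)\le\kappa\lambda$ and $\Omega(v)\le\kappa\lambda$. Then, with $Z=\|v\|_n^2+\lambda$,*
$$X(y)\le6\kappa\lambda,\qquad X(v)\le40\kappa Z .$$

*Proof.* Let $u_1,\dots,u_m$ be the columns of $\Psi S_\psi^{-1/2}$, so that $T_\psi=\sum_ju_j\otimes u_j$. Let $G$ be the Gram matrix of $v_1,\dots,v_m$ under $\Omega$. Since $S_\psi\succeq\lambda I$, we have $\sum_j\Omega(u_j)=\mathrm{tr}(S_\psi^{-1}G)\le\lambda^{-1}\sum_j\Omega(v_j)$. Hence
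$$\lambda^{-1}\Omega(y)+\sum_j\Omega(u_j)\le\kappa.\tag{7}$$

By (4),
$$\mathcal L(\hat\phi,\psi)-\mathcal L(\phi^\star,\psi)=\frac{\mathrm{Fit}_{\hat\phi}(y)-\mathrm{Fit}_{\phi^\star}(y)}{\lambda}+\sum_j\big(\mathrm{Fit}_{\hat\phi}(u_j)-\mathrm{Fit}_{\phi^\star}(u_j)\big).$$
Add (6) with $\phi=\phi^\star$. By stability the sum is at most $\kappa$, and the denominator in (6) is at most $Z$. Lemma 1 and (7) therefore give
$$\frac{X(y)}{2\lambda}+\frac12\sum_jX(u_j)+\frac{\langle v^\perp,R_{\phi^\star}v^\perp\rangle_n}{Z}\le3\kappa.\tag{8}$$
All three terms are nonnegative, which proves the bound on $X(y)$.

The explained part of $v$ is $T_\psi v=\sum_ja_ju_j$, where $a_j=\langle u_j,v\rangle_n$ and $\sum_ja_j^2=\langle v,T_\psi v\rangle_n\le\|v\|_n^2$. Cauchy–Schwarz with (8) and (7) yields
$$X(T_\psi v)\le6\kappa\|v\|_n^2,\qquad\Omega(T_\psi v)\le\kappa\|v\|_n^2 .$$
In particular, $\Omega(v^\perp)\le2\Omega(v)+2\Omega(T_\psi v)\le2\kappa Z$.

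For the remainder, (4) and (8) give
$$\mathrm{Fit}_{\hat\phi}(v^\perp)-\mathrm{Fit}_{\phi^\star}(v^\perp)\le\langle v^\perp,R_{\phi^\star}v^\perp\rangle_n\le3\kappa Z .$$
Lemma 1 now gives $X(v^\perp)\le14\kappa Z$. Finally, $X(v)\le2X(T_\psi v)+2X(v^\perp)\le40\kappa Z$. ∎

### B.3 Concentration

Apply Lemma 5 to the noise of each member of $1/n$-nets of $\mathcal V$ and $\mathcal Y$, with each $\varphi=(\phi,\phi^\star)$, $\phi\in\Phi$, and regularizer $n\nu\ge1$. The log-determinant is at most $2d\log(1+n)$. Passing from a net to its class changes $\|\zeta_u\|_n$ by a perturbation of norm at most $2/n$, and $\|F_\varphi^*\zeta\|_{\Sigma_\varphi^{-1}}\le\|\zeta\|_n$ for every $\zeta$. Thus, with probability $1-\delta/2$, for all encoders and labels,
$$\Omega(v)\le\epsilon_n,\qquad\Omega(y)\le d\epsilon_n,\qquad\text{where }\epsilon_n=C(\iota/n+d\nu).$$
Since $m+d\le4d/\kappa$, the hypotheses of Lemma 2 hold when $C_0$ is large enough.

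Next apply Lemma 6 on nets of two classes: the functions $v^2$, and the functions $1\wedge\langle\varphi,c\rangle^2$ with $\|c\|\le2\sqrt n+2\sqrt d$. Both have log-covering number $O(\iota)$ at scale $O(1/n)$. With probability $1-\delta/2$, uniformly,
$$\|v\|_n^2\le2\|v\|_{\rho P}^2+C\iota/n,\qquad\mathrm{err}_\rho(\langle\varphi,c\rangle)\le2\|F_\varphi c\|_n^2+C\iota/n.\tag{9}$$

The first inequality and (5) give (3). By (5), $\|w_u\|\le2\sqrt n$ for $u\in\mathcal V\cup\mathcal Y$, so the second inequality applies to $c=(-w_u,\theta_u)$. Together with Lemma 2 and $\iota/n\le\kappa\lambda$, it gives (1) and (2).

To remove the truncation, apply (9) to $c/(\sqrt2\|c\|)$, for which truncation is inactive, and rescale. If $\nu\ge\iota/n$, then
$$\|\langle\varphi,c\rangle\|_\rho^2\le2\|F_\varphi c\|_n^2+C\nu\|c\|^2\le C\big(X(u)+d\nu\big).$$
Since $d\nu\le\kappa\lambda$, this completes the proof of Theorem 1. ∎

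## C Bounding the Pseudo Regret

We may assume $\iota\le K$, since otherwise the bounds of Theorem 2 exceed $HK$.

**Sampling laws.** In round $k$, the average conditional law of the inputs in $\mathcal D_h$ is $\rho_h=p_h\times\mathrm{Unif}(\mathcal A)$. Here $p_1$ is the point mass at $s_1$. The memoryless property of $J$ gives, for $h<H$,
$$p_{h+1}=\frac1{2k}\sum_{i=0}^{k-1}d_{h+1}^{\pi^i}+\frac12\rho_hP_h .$$
Consequently,
$$\sum_{i=0}^{k-1}d_h^{\pi^i}\le2k\,p_h\quad(h\le H),\qquad\rho_hP_h\le2p_{h+1}\quad(h<H).\tag{10}$$

**The good event.** Put $\bar\beta=\sqrt k\,\beta_k$, which does not depend on $k$ and is at most $(2dAK)^C$. Every $V_h$ has the form
$$s\mapsto\Big[\max_a\Big(\langle\phi(s,a),w\rangle+\sqrt{\phi(s,a)^\top M\phi(s,a)}\Big)\Big]_0^1,\qquad\|w\|\le2\sqrt K,\quad0\preceq M\preceq\bar\beta^2I .$$
Changing $M$ to $M'$ changes this function by at most $\|M-M'\|^{1/2}$. The reward $\bar r_h$ adds one scalar parameter in $[0,1]$. The possible labels therefore form a class $\mathcal Y$ with $\|\theta_y\|\le2\sqrt d$ and
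$$\log\mathcal N(\mathcal Y)\le\log|\Phi|+Cd^2\log(2dAK)\le d\iota$$
for large $C_1$. Both classes of units have $\log\mathcal N(\mathcal V)\le2\log|\Phi|+Cd\log(2dK)$.

Apply Theorem 1 for each $(k,h)$ with confidence $\delta/(4KH)$. Also apply Lemma 6 on a net of the functions $1\wedge\phi^\top M\phi$. The sample mean of $B_h^2$ is at most $d\beta_k^2$. Hence, with probability $1-\delta/2$, (1)–(3) hold for all $(k,h)$, and
$$\mathrm{err}_{\rho_h}(B_h)\le2d\beta_k^2+Cd\iota/k\le Cd\beta_k^2.\tag{11}$$
We work on this event.

**The deficit.** Fix $k$ and write $\lambda=\lambda_k$. Let $V_h^\star$ and $Q_h^\star$ be the unconstrained optimal values for $\bar r$. They lie in $[0,1]$. Define
$$D_h=(V_h^\star-V_h)_+,\qquad\Delta_h=\bar r_h+P_hV_{h+1}-\langle\hat\phi_h,w_y\rangle .$$
By (2), $\mathrm{err}_{\rho_h}(\Delta_h)\le C\kappa\lambda$. For $q\in[0,1]$ and real $x$, we have $q-[x]_0^1\le[q-x]_0^1$. Taking $q=Q_h^\star$ gives
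$$D_h(s)\le\Big[\max_a\big(P_hD_{h+1}+\Delta_h-B_h\big)(s,a)\Big]_0^1.\tag{12}$$

**Lemma 3 (Approximate optimism).** *If $c_0$ is small enough, then $D_1(s_1)\le\beta_k$.*

*Proof.* In this proof, $C$ is the constant of Theorem 1, and we take $c_0=1/(24C)$.

*Pooled units.* We construct $v_h\in\mathcal V^{\rm pool}$ with $D_h\le v_h$ and $\|v_h\|_{p_h}^2\le\lambda$, starting from $v_{H+1}=0$.

Let $v=v_{h+1}$. By (10), $\|v\|_{\rho_hP_h}^2\le2\lambda$. Then (3) gives $\|w_v\|^2_{\Sigma_{\hat\phi_h}}\le5\lambda$, so $\langle\hat\phi_h,w_v\rangle\le B_h$ everywhere. Put
$$f=P_hv-\langle\hat\phi_h,w_v\rangle,\qquad v_h(s)=\Big[\max_a(f+\Delta_h)(s,a)\Big]_0^1 .$$
By (12), $D_h\le v_h$.

The function $f+\Delta_h$ is a linear function of $\phi_h^\star$ plus a linear function of $\hat\phi_h$. The coefficient norms are at most $3\sqrt d$ and, by (5), $3\sqrt k$. Thus $v_h\in\mathcal V^{\rm pool}$. Bounding the maximum by a sum and using (1) and (2),
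$$\|v_h\|_{p_h}^2\le2A\big(\mathrm{err}_{\rho_h}(f)+\mathrm{err}_{\rho_h}(\Delta_h)\big)\le8CA\kappa\lambda\le\lambda .$$
At $h=1$, this gives $D_1(s_1)\le\sqrt\lambda$.

*Linear units.* We prove $\|D_h\|_{p_h}^2\le d\lambda$ by backward induction, going back two steps at a time. The backup $P_{h+1}D_{h+2}$ is nonnegative, so its maximum over actions is at most its sum. By (12),
$$D_{h+1}\le\Gamma v+u,\qquad v=\frac1{A\sqrt d}\sum_aP_{h+1}D_{h+2}(\cdot,a),\qquad u=\max_a\big(1\wedge|\Delta_{h+1}(\cdot,a)|\big).$$
Here $v=0$ if $h\ge H-1$, and $u=0$ if $h=H$. Definition 1 gives $v\in\mathcal V^{\rm lin}$. For $h\le H-2$, Jensen's inequality, two uses of (10) and the induction hypothesis give
$$\|v\|_{\rho_hP_h}^2\le\frac4d\|D_{h+2}\|_{p_{h+2}}^2\le4\lambda .$$
Similarly, $\|P_hu\|_{\rho_h}^2\le2CA\kappa\lambda$.

By (3), $\Gamma\langle\hat\phi_h,w_v\rangle\le B_h$. With $f=P_hv-\langle\hat\phi_h,w_v\rangle$, (12) becomes $D_h\le[\max_a(\Gamma f+P_hu+\Delta_h)]_0^1$. Therefore
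$$\|D_h\|_{p_h}^2\le3A\big(5\Gamma^2+2A+1\big)C\kappa\lambda\le24CA^3\kappa\,d\lambda\le d\lambda .$$
At $h=1$, this gives $D_1(s_1)\le\sqrt{d\lambda}\le\beta_k$. ∎

## D Bounding the Estimation Error

Superscripts now indicate the round. Let $\bar V^k$ be the value of $\pi^k$ for the reward $\bar r^k$.

**Lemma 4.** *On the good event, $\sum_{k=1}^K\big(V_1^k(s_1)-\bar V^k\big)\le CHd\bar\beta\sqrt{AK\log(2K)}$.*

*Proof.* Define $u_h^k(s)=\max_a\big(1\wedge(B_h^k+|\Delta_h^k|)(s,a)\big)$. Since $\bar r_h^k+P_hV_{h+1}^k\ge0$, we have $Q_h^k-\bar r_h^k-P_hV_{h+1}^k\le u_h^k$. Telescoping along $\pi^k$ gives
$$V_1^k(s_1)-\bar V^k\le\sum_{h=1}^H\mathbb E^{\pi^k}u_h^k(s_h).$$
By (10), (11) and (2),
$$\sum_{i=0}^{k-1}\mathbb E^{\pi^i}\big[u_h^k(s_h)^2\big]\le CAd\bar\beta^2.\tag{13}$$

For $h=1$, this gives $u_1^k(s_1)\le C\bar\beta\sqrt{Ad/k}$, whose sum over $k$ is within the claimed bound.

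For $h\ge2$, put
$$x_i=\mathbb E^{\pi^i}\phi_{h-1}^\star(z_{h-1}),\qquad\theta_k=\int u_h^k\,d\mu_{h-1}^\star,\qquad\Lambda_k=I+\sum_{i=0}^{k-1}x_ix_i^\top .$$
Then $\mathbb E^{\pi^i}u_h^k(s_h)=\langle x_i,\theta_k\rangle$. Jensen's inequality and (13) give $\|\theta_k\|_{\Lambda_k}^2\le d+CAd\bar\beta^2$. By Cauchy–Schwarz and Lemma 7,
$$\sum_k\langle x_k,\theta_k\rangle\le C\bar\beta\sqrt{Ad}\sum_k\|x_k\|_{\Lambda_k^{-1}}\le Cd\bar\beta\sqrt{AK\log(2K)} .$$
Summing over $h$ proves the lemma. ∎

## E Bounding the Regret and Violation

For both choices of units, $d\bar\beta\sqrt A\le C\,\Xi\sqrt\iota$. Add Lemma 3, summed over $k$, to Lemma 4, and undo the normalization of $\bar r$:
$$\sum_k\Big[\big(V_r^{\pi^\star}+Y_kV_g^{\pi^\star}\big)-\big(V_r^{\pi^k}+Y_kV_g^{\pi^k}\big)\Big]\le E:=C(1+\xi)H^2\,\Xi\sqrt{\iota K\log(2K)}.\tag{14}$$

For $Y\in[0,\xi]$, the projected update satisfies
$$(Y_{k+1}-Y)^2\le(Y_k-Y)^2-2\eta(Y-Y_k)(b-G_k)+\eta^2H^2 .$$
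Summing gives $\sum_k(Y-Y_k)(b-G_k)\le\xi H\sqrt K$. The conditional mean of $G_k$ is $V_g^{\pi^k}$. By Azuma's inequality, with probability $1-\delta/2$, for both $Y\in\{0,\xi\}$,
$$\sum_k(Y-Y_k)\big(b-V_g^{\pi^k}\big)\le C\xi H\sqrt{\iota K}.$$
Add this to (14) and use $V_g^{\pi^\star}\ge b$. After enlarging the constant in $E$,
$$\mathrm{Regret}(K)+Y\sum_k\big(b-V_g^{\pi^k}\big)\le E,\qquad Y\in\{0,\xi\}.$$

Taking $Y=0$ bounds the regret. Lemma 8 gives $\mathrm{Regret}(K)\ge-Y^\star\sum_k(b-V_g^{\pi^k})$ with $Y^\star\le\xi/2$. Taking $Y=\xi$ therefore gives $\mathrm{Violation}(K)\le2E/\xi$. Since $\xi\ge2$, both stated bounds follow.

For the running time, use the growing procedure with linear units. Fix the encoder and the member of $\Phi$ defining the new unit. By (6), the gain is $w^\top M_1w/(\lambda+w^\top M_2w)$ for explicit positive semidefinite $d\times d$ matrices $M_1,M_2$. It is nondecreasing along rays, so its maximum over $\|w\|\le1$ is the top generalized eigenvalue of $(M_1,\lambda I+M_2)$. Each step solves $|\Phi|^2$ such problems, and each of the $KH$ calls takes $O(dA^3)$ steps. This proves Theorem 2. ∎

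For Corollary 2, use (14) with $\xi=0$. The uniform mixture of $\pi^1,\dots,\pi^K$ is $\varepsilon$-optimal for $K=\widetilde O(H^4\Xi^2\iota/\varepsilon^2)$, and each round uses $H+1$ trajectories. ∎

## F Proofs of the Lower Bounds

### F.1 Proof of Theorem 3

**The instance.** We use a combination lock that can also be entered by chance. The states are $0$ and $1$, with $s_1=1$. Call $(s,a)$ *good* if $s=1$ and $a$ is a designated action. Put $q_h=2^{1-h}$. At step $h$, the good pair leads to state $1$. Every other pair leads to state $1$ with probability
$$\frac{q_h/2-q_h/A}{1-q_h/A}.$$
Under the uniform policy, $\Pr(s_h=1)=q_h$.

The only reward is $1$, for the good pair at step $H$. Let $g\equiv1$ and $b=0$, so that $Y_k=0$ throughout. Let $\phi^\star=(\mathbf 1\{\text{good}\},\mathbf 1\{\text{not good}\})$, $\phi^0\equiv(1,0)$ and $\Phi=\{\phi^\star,\phi^0\}$.

Let $\psi^0$ consist of $m=\lceil1/\kappa\rceil$ copies of the constant unit $1$. The rule returns $(\phi^0,\psi^0)$ whenever this pair is stable. While it does so, every $Q_h$ is constant and every policy is uniform. We may therefore couple the run with buffers drawn from the uniform policy.

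**A likely event.** Consider a buffer of size $k$ at step $h$. Let $\hat\alpha$ be its fraction of good pairs and $\hat q\ge\hat\alpha$ its fraction of next states equal to $1$. Their means are $2q_{h+1}/A$ and $q_{h+1}$. By Lemma 6, with probability $1-\delta$, for all $(k,h)$,
$$\hat\alpha\le8\hat q/A+2\iota/k.\tag{15}$$
The probability that $\mathcal D_H$ ever contains a reward is at most $Kq_H/A\le1/32$. Assume that (15) holds and that no reward is stored.

**Stability.** We argue by induction over rounds, and backward over steps. The current labels $y$ are constant. Since $\langle\mathbf 1,R_\phi\mathbf 1\rangle_n\le1/(1+\nu)$, with equality for $\phi^0$, (4) gives $\mathcal L(\phi^0,\psi^0)\le\mathcal L(\phi,\psi^0)$ for both encoders. It remains to bound the gain (6).

Write a unit as $v=\bar v+v_0$, where $\bar v\in[0,1]$ is its sample mean and $v_0=t(\mathbf 1\{s'=1\}-\hat q)$ with $|t|\le1$. Then
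$$v^\perp=v_0+\frac{\lambda\bar v}{m+\lambda},\qquad\langle v,v^\perp\rangle_n\ge\|v_0\|_n^2=t^2\hat q(1-\hat q).$$
Let $\Pi$ be the orthogonal projection onto the range of $F_{\phi^\star}$. Both encoders have $R_\phi\preceq\Pi$. If $\hat\alpha\in\{0,1\}$, then $\Pi v_0=0$. Otherwise, by (15),
$$\|\Pi v_0\|_n^2=\frac{t^2\hat\alpha(1-\hat q)^2}{1-\hat\alpha}\le t^2\hat\alpha(1-\hat q)\le\frac8A\|v_0\|_n^2+\frac{2\iota}k .$$
Thus the gain is at most
$$\frac{2\|\Pi v_0\|_n^2+2\lambda^2/(m+\lambda)^2}{\lambda+\|v_0\|_n^2}\le\frac{16}A+\frac{4\iota}{k\lambda}+\frac1{2m}\le\frac\kappa4+\frac\kappa4+\frac\kappa2 .$$

So $(\phi^0,\psi^0)$ is stable throughout. The optimal value is $1$ and the uniform policy has value at most $1/64$, which proves the theorem. ∎

### F.2 Proof of Theorem 4

We split a distractor into $m$ pieces that are useful only together. Under $\rho$, let $s$ and $a$ be independent uniform signs. The next state is $(o,x_1,\dots,x_m)$. The sign $o$ equals $a$ with probability $3/4$. With independent uniform signs $\chi_1,\dots,\chi_m$ and $\chi_{m+1}=\chi_1$, set
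$$3x_j=\chi_j-\chi_{j+1}+\frac{s}{2\sqrt m}\mathbf 1\{j=m\}.$$
Definition 1 holds for this kernel with $d=4$ and $\phi^\star=\frac12(1,s,a,sa)$. Let $\phi^0=(s,0,0,0)$, $\Phi=\{\phi^\star,\phi^0\}$ and $\mathcal V=\{o,x_1,\dots,x_m\}$.

Formula (4) holds in $L^2$ of the joint law. Since $\lambda=0$, $T_\psi$ is the orthogonal projection onto the span of the units.

Suppose the tower contains every $x_j$. Their sum is a nonzero multiple of $s$, so their span is the direct sum of the span of $s$ and a space of centered functions of the $\chi_j$. Hence $-\mathrm{Con}$ equals $1/(1+\nu)$ for $\phi^0$ and $1/(1+4\nu)$ for $\phi^\star$.

Every other tower omits some $x_j$. For coefficients with $c_j=0$, and with $c_0=c_m$,
$$3\sum_ic_ix_i=\frac{c_ms}{2\sqrt m}+\sum_i(c_i-c_{i-1})\chi_i,\qquad\sum_i(c_i-c_{i-1})^2\ge\frac{c_m^2}m .$$
On this span, conditional expectation given $(s,a)$ has rank at most one and squared norm at most $1/4$. The same holds on the orthogonal span of $o$, since $Po=a/2$. Each $R_\phi$ is dominated by this conditional expectation, so $-\mathrm{Con}\le1/2<1/(1+\nu)$.

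Every minimizer therefore uses $\phi^0$, and $\min_w\|Po-\langle\phi^0,w\rangle\|_\rho^2=1/4$. ∎

## G Auxiliary Lemmas

**Lemma 5 (Self-normalized bound [25, Theorem 1]).** *Let $x_i$ be predictable vectors. Let $\zeta_i$ be martingale differences, each conditionally supported in an interval of length $2$. For $t>0$, put $\Lambda=tI+\sum_{i\le n}x_ix_i^\top$. With probability at least $1-\delta$,*
$$\Big\|\sum_{i\le n}\zeta_ix_i\Big\|_{\Lambda^{-1}}^2\le\log\det(\Lambda/t)+2\log(1/\delta).$$

**Lemma 6 (Multiplicative concentration).** *Let $U_i\in[0,1]$ be adapted, with conditional means $\bar U_i$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_{i\le n}U_i\le2\sum_{i\le n}\bar U_i+\log(1/\delta),\qquad\sum_{i\le n}\bar U_i\le2\sum_{i\le n}U_i+2\log(1/\delta).$$

*Proof.* On $[0,1]$, $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_i(U_i-2\bar U_i)$ and $\exp\sum_i(\bar U_i/2-U_i)$ are supermartingales. Apply Markov's inequality. ∎

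**Lemma 7 (Elliptical potential [25, Lemma 11]).** *If $x_0,\dots,x_K$ lie in the unit ball of $\mathbb R^d$ and $\Lambda_k=I+\sum_{i<k}x_ix_i^\top$, then $\sum_k\|x_k\|_{\Lambda_k^{-1}}^2\le2d\log(K+2)$.*

**Lemma 8 (Strong duality; see [2, 3]).** *Under Assumption 2, there is $Y^\star\in[0,H/\gamma]$ such that $V_r^\pi+Y^\star(V_g^\pi-b)\le V_r^{\pi^\star}$ for every policy $\pi$.*
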